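# Estimation of a growing number of parameters for perturbations of the independence copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longla and Hamadou (2023) proved a central limit theorem for a fixed number $s$ of moment estimators in Markov chains generated by perturbations of the independence copula. We let $s$ grow with the sample size $n$ and prove an Edgeworth expansion, uniform over all Borel sets, with remainder $Cs^2/n$. It holds for a class of bases that need not be uniformly bounded, and covers the sine, sine-cosine and Legendre copulas uniformly in their parameters. For each of these families and large $s$ and $n$, the total variation distance to the normal law has exact order $\min(1,s/\sqrt n)$. We also find its asymptotic constant when $s\to\infty$ and $s^2/n\to0$, and give error bounds for chi-square tests.

## 1 Introduction

Longla (2023) constructed copulas whose densities are diagonal expansions in an orthonormal basis of $L^2(0,1)$. Their coefficients are the eigenvalues of the transition operator of the associated Markov chain. Longla and Hamadou (2023) estimated these coefficients by lag-one sample moments. Their main result (Theorem 3.2) is joint asymptotic normality of finitely many estimators, without a rate. Their test of independence (Proposition 3.4) lets the number $s$ of coefficients grow only after the sample size $n$ has gone to infinity. The number of copula parameters is also fixed in Chen and Fan (2006) and Chen, Wu and Yi (2009). Since the copulas of Longla (2023) can have infinitely many parameters, it is natural to ask how many can be treated together, and with what error.

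For independent vectors, the role of the ratio $s^2/n$ was identified by Portnoy (1986). Normal approximation on convex sets was studied by Bentkus (2003) and recently sharpened by Ling (2026) and Zhilova (2026). Katsevich (2025) obtained a density approximation with a cubic correction and error of order $s^2/n$. That order is obtained for independent summands, under dimension-free bounds on derivatives of the cumulant generating function and a decay condition on the characteristic function.

For dependent vectors, Edgeworth expansions in fixed dimension are given by Götze and Hipp (1983). For uniformly ergodic chains, Corollary 1 of Zhang and Xie (2026) gives a Wasserstein bound, of order $s^{3/2}/\sqrt n$ when the summands have size $\sqrt s$. Wu et al. (2026) allow much larger dimensions, but only for rectangles and at a rate close to $n^{-1/4}$.

We know of no earlier result that gives a total variation expansion in growing dimension for these estimators. There are three obstacles. The summands are dependent, each of them lies on a surface of dimension two in $\mathbb R^s$, and for the Legendre basis they can be as large as $s^{3/2}$.

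### 1.1 Definitions and comments

Throughout, $(U_i)_{i\ge0}$ is a stationary Markov chain with uniform marginals on $(0,1)$, whose transition density is a copula density $c(u,v)$.

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. Matrices are ordered as quadratic forms. We write $T[z]=T(z,\dots,z)$, and $z\cdot x=\sum z_kx_k$ also for complex vectors. The variation norm of a signed measure is $\|\cdot\|$, so the total variation distance between two laws is half the norm of their difference. We put $\gamma_\sigma=N(0,\sigma^2I)$ and $\gamma=\gamma_1$. The mean and variance of a function under the uniform law on an interval $J$ are $\langle f\rangle_J$ and $\operatorname{Var}_Jf$.

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the number $M$ of Section 2.

### 1.2 Structure of the paper and main results

Section 2 presents the copulas and our conditions. Section 3 states the expansion (Theorem 3.1), the exact accuracy of the normal approximation (Theorem 3.2), and applications to tests. Section 4 discusses the scope of the results. Proofs are in the appendix.

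## 2 Copula families of interest

Let $\{1,\varphi_1,\varphi_2,\dots\}$ be an orthonormal basis of $L^2(0,1)$. We consider copula densities
$$c(u,v)=1+\sum_{k\ge1}\lambda_k\varphi_k(u)\varphi_k(v).\tag{1}$$
Three choices of basis were introduced by Longla (2023).

- **Sine copulas:** $\varphi_k(u)=\sqrt2\cos k\pi u$.
- **Sine-cosine copulas:** $\varphi_{2j-1}(u)=\sqrt2\cos2\pi ju$ and $\varphi_{2j}(u)=\sqrt2\sin2\pi ju$.
- **Legendre copulas:** $\varphi_k(u)=\sqrt{2k+1}\,L_k(2u-1)$, where $L_k$ is the Legendre polynomial of degree $k$.

In each case the parameter set is
$$\sum_{k\ge1}|\lambda_k|\,\|\varphi_k\|_\infty^2\le1 .\tag{2}$$
This reads $\sum|\lambda_k|\le1/2$ in the trigonometric cases and $\sum(2k+1)|\lambda_k|\le1$ in the Legendre case. It contains the parameter sets of the three examples in Section 4 of Longla and Hamadou (2023). It includes their boundaries, where $c$ may vanish.

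Our expansion holds more generally. Fix $s\ge1$ and put $w=\max(1,\varphi_1^2,\dots,\varphi_s^2)$ and $J=[1/4,3/4]$. We assume the following for some $M\ge2$.

**(A1)** $\sum_{k\ge1}|\lambda_k|\|\varphi_k\|_\infty^2\le M$, and $c(u,v)\ge m(u)$ for a function $m\ge0$ with $\int_0^1m^{-1/4}\le M$.

**(A2)** $w\le Ms$, and the set $\{w>x\}$ has measure at most $Mx^{-2}$ for every $x>0$.

**(A3)** For $k\le s$ we have $\varphi_k\in C^2(J)$, and
$$\sup_J|\varphi_k^{(r)}|\le Mk^r\ \ (r=0,1,2),\qquad \operatorname{Var}_J\varphi_k\ge\frac1M,\qquad\langle\varphi_k'^2\rangle_J\ge\frac{k^2}M.$$
Moreover, $\langle(\sum_k\theta_k\varphi_k')^2\rangle_J\le M\sum_kk^2\theta_k^2$ for all $\theta\in\mathbb R^s$.

**Proposition 2.1.** *Under (2), the three families satisfy (A1)–(A3) for every $s$, with an absolute constant $M$.*

## 3 Parameter estimation

Put $\Lambda=(\lambda_1,\dots,\lambda_s)$, $Y(u,v)=(\varphi_k(u)\varphi_k(v))_{k\le s}$ and $Y_i=Y(U_{i-1},U_i)$. Then $\mathbb EY_i=\Lambda$. The estimator of Longla and Hamadou (2023) and its normalized error are
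$$\hat\Lambda=\frac1n\sum_{i=1}^nY_i,\qquad W=\sqrt n(\hat\Lambda-\Lambda).$$
With $\bar Y_i=Y_i-\Lambda$, define
$$\Sigma=\lim_{j\to\infty}\frac1j\,\mathbb E\Big(\sum_{i\le j}\bar Y_i\Big)^{\otimes2},\qquad\Gamma=\lim_{j\to\infty}\frac1j\,\mathbb E\Big(\sum_{i\le j}\bar Y_i\Big)^{\otimes3}.$$
Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$, and let $p_3$ be the odd cubic polynomial given by
$$p_3\,\phi_\Sigma=-\frac16\sum_{j,k,l}\Gamma_{jkl}\,\partial_j\partial_k\partial_l\phi_\Sigma .$$
Denote by $\Delta_{n,s}$ the total variation distance between the law of $W$ and $N(0,\Sigma)$.

**Theorem 3.1.** *Assume (A1)–(A3). Then $\Sigma$ and $\Gamma$ exist, $I/C\le\Sigma\le CI$, and*
$$|\Gamma|\le Cs,\qquad|\Gamma-\mathbb EY_1^{\otimes3}|\le C\sqrt s.\tag{3}$$
*For every $n\ge1$ and every Borel set $E\subset\mathbb R^s$,*
$$\Big|\mathbb P(W\in E)-\int_E\Big(1+\frac{p_3(x)}{\sqrt n}\Big)\phi_\Sigma(x)\,dx\Big|\le\frac{Cs^2}n.\tag{4}$$
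*In particular, $\Delta_{n,s}\le Cs/\sqrt n$.*

For the three families, the last bound has the right order at every parameter value. Let $\tilde\Gamma=(\Sigma^{-1/2})^{\otimes3}\Gamma$.

**Theorem 3.2.** *There are absolute constants $C,s_*,n_*$ such that, for every sine, sine-cosine or Legendre copula satisfying (2),*
$$\frac1C\min\Big(1,\frac s{\sqrt n}\Big)\le\Delta_{n,s}\le C\min\Big(1,\frac s{\sqrt n}\Big)\qquad(s\ge s_*,\ n\ge n_*).$$
*For any sequence $s=s_n$, we have $\Delta_{n,s}\to0$ if and only if $s^2/n\to0$. If $s\to\infty$ and $s^2/n\to0$, then*
$$\Delta_{n,s}\sim\frac{|\tilde\Gamma|}{\sqrt{12\pi n}}.\tag{5}$$

**Remark 1.** Any finite set of indices is covered by taking $s$ to be the largest index and projecting. Some smoothness condition such as (A3) is needed: for a basis of step functions, $W$ is discrete and $\Delta_{n,s}=1$.

### 3.1 Applications to tests and an example

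The cubic term vanishes on symmetric sets, so two-sided procedures are more accurate than Theorem 3.2 suggests.

**Proposition 3.3.** *Assume (A1)–(A3). For every Borel set with $E=-E$,*
$$|\mathbb P(W\in E)-N(0,\Sigma)(E)|\le Cs^2/n.$$
*The law of $n(\hat\Lambda-\Lambda)^\top\Sigma^{-1}(\hat\Lambda-\Lambda)$ is within total variation distance $Cs^2/n$ of $\chi^2(s)$.*

For independent observations, $\Lambda=0$ and $\Sigma=I$. The chi-square test of independence based on $n|\hat\Lambda|^2$ therefore has level error at most $Cs^2/n$, for each of the three bases. Also,
$$\frac{n|\hat\Lambda|^2-s}{\sqrt{2s}}\to N(0,1)\qquad\text{when }s\to\infty\text{ and }s^2/n\to0 .$$
This replaces the iterated limit of Longla and Hamadou (2023) by a joint limit.

As an example, take independent observations and the basis of the sine copulas. Then $\Gamma_{jkl}=(\int\varphi_j\varphi_k\varphi_l)^2$. This equals $1/2$ if one index is the sum of the other two, and $0$ otherwise. Hence $|\Gamma|^2=3s(s-1)/8$, and (5) becomes $\Delta_{n,s}\sim s/\sqrt{32\pi n}$. For $s=1$ we get $\Gamma=0$ and $\Delta_{n,1}=O(1/n)$, so the lower bound in Theorem 3.2 cannot hold for all $s$.

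## 4 Conclusions and remarks

For the three families, the central limit theorem of Longla and Hamadou (2023) holds uniformly over Borel sets exactly when $s=o(\sqrt n)$, and one correction term reduces the error to $O(s^2/n)$.

For a general basis, our conditions are stronger than their moment conditions. We keep their assumption of uniform marginals, and we do not compute numerical constants. Proposition 3.3 uses the true matrix $\Sigma$, which is known under a simple null hypothesis. Estimation of $\Sigma$ in growing dimension is not treated here. The threshold concerns all Borel sets at once, so particular tests may remain valid for larger $s$.

## 5 Appendix of proofs

### 5.1 Proof of Proposition 2.1

Take $m(u)=1-\sum_k|\lambda_k|\|\varphi_k\|_\infty|\varphi_k(u)|$. Then $c(u,v)\ge m(u)$. By (2), $m$ is a convex combination of $1$ and the functions $m_k=1-|\varphi_k|/\|\varphi_k\|_\infty$. By convexity, (A1) follows once $\sup_k\int m_k^{-1/4}<\infty$. In the trigonometric cases these integrals are finite and equal. In the Legendre case, Laplace's formula
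$$L_k(t)=\frac1\pi\int_0^\pi\big(t+i\sqrt{1-t^2}\cos x\big)^kdx$$
gives $|L_k(t)|\le((1+t^2)/2)^{1/2}$ for $k\ge1$. Hence $m_k(u)\ge u(1-u)$, which suffices.

For the trigonometric bases, $w\le2$ and the derivatives $\varphi_k'$ are orthogonal. This gives (A2) and the upper bounds in (A3).

For the Legendre basis, Theorem 7.3.3 of Szegő (1975) gives
$$\varphi_k^2\le\min(2k+1,w_*),\qquad w_*(u)=(u(1-u))^{-1/2},\tag{6}$$
and (A2) follows. The identity $\int u(1-u)\varphi_j'\varphi_k'\,du=k(k+1)\delta_{jk}$ gives the last inequality in (A3). Put $2u-1=\cos x$. The derivatives of $L_k$ are multiples of Jacobi polynomials, so Darboux's formula (Szegő (1975), Theorem 8.21.8) gives, for $r=0,1,2$ and locally uniformly in $(0,1)$,
$$\frac{\varphi_k^{(r)}(u)}{k^r}=\frac2{\sqrt{\pi\sin x}}\Big(\frac2{\sin x}\Big)^r\cos\Big(\big(k+\tfrac12\big)x-\frac\pi4-\frac{r\pi}2\Big)+o(1).\tag{7}$$
This proves the remaining upper bounds.

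For all three bases, $\operatorname{Var}_J\varphi_k$ and $k^{-2}\langle\varphi_k'^2\rangle_J$ are positive, and they have positive limits by the Riemann–Lebesgue lemma. This proves the lower bounds. $\square$

### 5.2 Proof of Theorem 3.1

Lemmas 1 and 2 show that the first quarter of the sum contains a Gaussian convolution factor, up to an error $Cs^2/n$. Lemmas 3 and 4 prove the expansion after convolution with a Gaussian law. We then combine the two facts.

Several standard devices are used: the isometry of Bargmann (1961), the splitting of Nummelin (1978), the good and bad intervals of Kovrijkine (2001), the perturbed transition operator of Nagaev (1957), and Lindeberg's telescoping. Conditioning to obtain Fourier decay goes back at least to Götze and Hipp (1983). A related passage from low-degree Hermite bounds to total variation appears in Hsieh et al. (2026).

Put
$$\varepsilon=\sqrt{s/n},\qquad y(u,v)=\frac{Y(u,v)-\Lambda}{\sqrt n},\qquad y_i=y(U_{i-1},U_i).$$
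By (A1), $c\le C$ and $|\Lambda|\le C$. Together with (A2), this gives, for each fixed $p$,
$$|y(u,v)|\le C\varepsilon\sqrt{w(u)w(v)},\qquad\int w^p\le C\ \ (p<2),\qquad\int w^p\le Cs^{p-2}\ \ (p>2).\tag{8}$$

**Lemma 1.** *Let $\mu$ be a compactly supported law on $\mathbb R^s$, let $\tau>0$, and put $R=1/(4\tau)$. Suppose that, near the complex ball $|z|\le R$,*
$$\int e^{z\cdot x}\mu(dx)=e^{z\cdot z/2+\Psi(z)},$$
*where $\Psi$ is holomorphic, $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $|\nabla^2\Psi(z)|\le\tau|z|$. Suppose also that a measure $0\le\mu^0\le\mu$ satisfies*
$$\|\mu-\mu^0\|+\int_{|t|>R/2}|\widehat{\mu^0}(t)|\,dt\le C_0^se^{-R^2/C_0}.\tag{9}$$
*Then $\|\mu-\gamma\|\le C\tau\sqrt s$, where $C$ depends only on $C_0$.*

*Proof.* We may assume $R^2\ge Ks$ for a large $K=K(C_0)$, since otherwise the claim is trivial.

Let $Z$ have density $\pi^{-s}e^{-|z|^2}$ on $\mathbb C^s$, and put $\|F\|_R^2=\mathbb E[|F(Z)|^2;|Z|\le R]$. Homogeneous polynomials of different degrees are orthogonal for this norm. For $F_j$ homogeneous of degree $j$,
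$$\mathbb E|\nabla F_j(Z)|^2=j\,\mathbb E|F_j(Z)|^2,\qquad\|F_j\|_R^2=\pi_j\,\mathbb E|F_j(Z)|^2,$$
where $\pi_j$ is the probability that a Gamma$(s+j,1)$ variable is at most $R^2$. The first identity follows from orthogonality of monomials and $\mathbb E|Z^\alpha|^2=\alpha!$. The second follows from polar coordinates. Since $\pi_j$ decreases in $j$, every holomorphic tensor-valued $F$ vanishing to order $r\ge1$ at $0$ satisfies
$$\|F\|_R\le r^{-1/2}\|\nabla F\|_R.\tag{10}$$

Put $\beta_k=\|(\nabla\Psi)^{\otimes k}\|_R$. On the ball, $|\nabla^2\Psi|\le1/4$. Thus (10), with $r=2k$, gives $\beta_1\le\tau\sqrt s$ and $\beta_k\le\sqrt k\,\beta_{k-1}/4$. With $r=3k$ and Hölder's inequality, it gives
$$\|\Psi^k\|_R\le\sqrt{k/3}\,\|\Psi^k\|_R^{1-1/k}\beta_k^{1/k}.$$
As $(k/3)^k\le k!$, we obtain $\|\Psi^k\|_R\le k!\,4^{1-k}\tau\sqrt s$. Therefore $\|e^\Psi-1\|_R\le\frac43\tau\sqrt s$.

Write $e^\Psi=\sum_jG_j$ with $G_j$ homogeneous of degree $j$, and let $d=\lfloor R^2/4\rfloor$. In $\sum_{j\le d}G_j$, replace each monomial $z^\alpha$ by the Hermite polynomial $H_\alpha(x)$, and call the result $p(x)$. Recall that $\int e^{z\cdot x}H_\alpha\,d\gamma=z^\alpha e^{z\cdot z/2}$ and $\int H_\alpha^2\,d\gamma=\alpha!$. Markov's inequality gives $\pi_j\ge1/2$ for $j\le d$. Hence
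$$\|p-1\|_{L^2(\gamma)}\le2\tau\sqrt s,\qquad\widehat{p\gamma}(t)=e^{-|t|^2/2}\sum_{j\le d}G_j(it).$$

On the ball, $|\Psi|\le\tau R^3/6=R^2/24$. Cauchy's estimate then gives $|G_j(z)|\le e^{R^2/24}(|z|/R)^j$ for all $z$. Using $\log x\le x^2/5$ for the second bound, we get
$$|\hat\mu-\widehat{p\gamma}|\le2e^{-R^2/8}\quad(|t|\le R/2),\qquad|\widehat{p\gamma}|\le(d+1)e^{-|t|^2/4}\quad(|t|>R/2).$$
The real ball $B$ of radius $R$ has volume at most $(\pi/a)^{s/2}e^{aR^2}$ for every $a>0$. Taking $a$ small and using (9), we obtain
$$\operatorname{Vol}(B)\int|\widehat{\mu^0}-\widehat{p\gamma}|\le C^se^{-R^2/C}.$$
The right side is at most $C\tau$ when $K$ is large. By Fourier inversion, every Borel set $E$ satisfies
$$\gamma(E)-\mu(E)\le\gamma(B^c)+\gamma(E\cap B)-\mu^0(E\cap B)\le\frac s{R^2}+2\tau\sqrt s+C\tau .$$
This proves the lemma. $\square$

**Lemma 2.** *There are $K,\sigma_0>0$, depending only on $M$, with the following property. Let $n\ge Ks^2$ and $n_0=6\lfloor n/24\rfloor$. Let $F(u)$ be the conditional law of $y_1+\dots+y_{n_0}$ given $U_{n_0}=u$. Then there is a signed kernel $f$ such that*
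$$\sup_u\|f(u)\|\le3,\qquad\int_0^1\|F(u)-\gamma_{\sigma_0}*f(u)\|\,du\le\frac{Cs^2}n.$$
*Moreover, $\operatorname{Cov}(W)\ge\sigma_0^2I$.*

*Proof. Step 1: splitting.* Let $S=\{w\le1/\delta,\ m\ge\delta\}$. By (A1), (A2) and Hölder's inequality, $\int_{S^c}w\to0$ as $\delta\to0$, at a rate depending only on $M$. We fix a small $\delta$ in Step 2. Since $c$ is symmetric,
$$c(u_0,u)c(u,x)c(x,v)\ge\delta^3\,1_S(u)1_J(x)1_S(v).$$
We can therefore generate the chain three steps at a time, as follows. Take independent triples $(u_i,x_i,v_i)$, uniform on $S\times J\times S$, and independent Bernoulli variables $e_i$ with mean $\delta^3\operatorname{Leb}(S)^2/2$. If $e_i=1$, set $(U_{3i-2},U_{3i-1},U_{3i})=(u_i,x_i,v_i)$. Otherwise draw this triple from the residual kernel, using independent randomness.

Let $N=\lfloor n/24\rfloor$, and let $\mathcal G$ be generated by all the randomness except $x_1,\dots,x_{2N}$. Then $U_{n_0}$ is $\mathcal G$-measurable. For every $j\ge n_0$, the sum $Y_1+\dots+Y_j$ differs by a $\mathcal G$-measurable vector from
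$$\sum_{i\le2N}\big(a_{ik}\varphi_k(x_i)\big)_{k\le s},\qquad a_{ik}=e_i\big(\varphi_k(u_i)+\varphi_k(v_i)\big).\tag{11}$$
Here $|a_{ik}|\le C$. Steps 2–4 concern the terms with $i\le N$.

*Step 2: three quadratic forms.* For $\theta\in\mathbb R^s$, put
$$g_i=\sum_k\theta_ka_{ik}\varphi_k,\qquad D(\theta)=\sum_kk^2\theta_k^2 .$$
Let $\psi_k$ denote either $\varphi_k-\langle\varphi_k\rangle_J$ or $\varphi_k'/k$, and put $G(u,x)=\sum_k\theta_k\varphi_k(u)\psi_k(x)$. Orthonormality and (A3) give, with $C$ independent of $\delta$,
$$\int_0^1\!\!\int_JG^2\,dx\,du\ge\frac{|\theta|^2}C,\qquad\int_{S^c}\int_JG^2\,dx\,du\le C|\theta|^2\int_{S^c}w .$$
Fix $\delta$ so that the second bound is at most half the first. Independence gives $\mathbb E(G(u_i,x)+G(v_i,x))^2\ge2\int_SG(u,x)^2du$. Replacing $\theta_k$ by $k\theta_k$ in the case of derivatives, we obtain
$$\mathbb E\operatorname{Var}_Jg_i\ge|\theta|^2/C,\qquad\mathbb E\langle g_i'^2\rangle_J\ge D(\theta)/C.$$
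Orthonormality in the variables $u_i,v_i$ also gives $\mathbb E\langle g_i''^2\rangle_J\le Cs^2D(\theta)$.

Divide $J$ into cells of length $h=1/(2N_0s)$, where the integer $N_0$ is fixed in Step 3. Let $J_i$ be the cell containing $x_i$. By orthonormality, (A3) and Cauchy–Schwarz,
$$\operatorname{Var}_Jg_i\le C|\theta|^2,\qquad\langle g_i'^2\rangle_{J_i}\le CsD(\theta),\qquad\langle g_i''^2\rangle_{J_i}\le Cs^3D(\theta).\tag{12}$$

We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) in the following form. Let $X$ be a sum of independent $s\times s$ matrices lying between $0$ and $bI$. If $\mathbb EX\ge aI$, then $X\ge aI/2$ except with probability $se^{-a/(8b)}$. If $\mathbb EX\le aI$, then $X\le2aI$ except with probability $se^{-a/(3b)}$.

It follows that, except with probability $3se^{-n/(Cs)}$, all $\theta$ satisfy
$$\sum_i\operatorname{Var}_Jg_i\ge n|\theta|^2/C,\tag{13}$$
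$$\sum_i\langle g_i'^2\rangle_{J_i}\ge nD(\theta)/C,\qquad\sum_i\langle g_i''^2\rangle_{J_i}\le Cns^2D(\theta).\tag{14}$$
These constants do not depend on $N_0$. For large $K$, Markov's inequality gives an event in $\mathcal G$, of probability at least $1-e^{-n/(Cs)}$, on which (13) holds and (14) has conditional probability at least $1-e^{-n/(Cs)}$. We now condition on $\mathcal G$ and work on this event.

*Step 3: Fourier decay.* Assume (14). Call $i$ regular for $\theta$ if $4h^2\langle g_i''^2\rangle_{J_i}\le\langle g_i'^2\rangle_{J_i}$. Fix $N_0$ so large that (14) forces the regular indices to contribute at least half of $\sum_i\langle g_i'^2\rangle_{J_i}$.

Put $r_i=h\langle g_i'^2\rangle_{J_i}^{1/2}$. On a regular cell, $h\int_{J_i}|g_i''|\le r_i/2$, so $r_i/2\le h|g_i'|\le3r_i/2$. Suppose $r_i>0$. Integration by parts gives $|\langle e^{ig_i}\rangle_{J_i}|\le6/r_i$. If $\alpha$ is the argument of this average, then also
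$$1-|\langle e^{ig_i}\rangle_{J_i}|\ge\frac2{3r_i}\int_{g_i(J_i)}(1-\cos(x-\alpha))\,dx\ge\frac{\min(r_i^2,1)}C,$$
because the interval $g_i(J_i)$ has length at least $r_i/2$. Together these bounds give $|\langle e^{ig_i}\rangle_{J_i}|\le(1+r_i^2)^{-1/C}$, which is trivially true for $r_i=0$.

By (12), $r_i^2\le CD(\theta)/s$. The sum of $r_i^2$ over regular indices is at least $nD(\theta)/(Cs^2)$. Concavity of $\log(1+x)$ therefore yields
$$\prod_i|\langle e^{ig_i}\rangle_{J_i}|\le\big(1+D(\theta)/s\big)^{-n/(Cs)}.\tag{15}$$
Let $\mathcal D=\{\theta:D(\theta)\le s\}$. Its volume is that of a ball of radius $\sqrt s$ divided by $s!$, hence at most $(C/s)^s$. Polar coordinates give $\int_{\mathcal D^c}(D(\theta)/s)^{-s}d\theta=\operatorname{Vol}(\mathcal D)$. So, for large $K$, the integral of the right side of (15) over $\mathcal D^c$ is at most $e^{-n/(Cs)}\operatorname{Vol}(\mathcal D)$.

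For $\theta\in\mathcal D$ we do not use the cells. Here (A3) gives $\langle g_i'^2\rangle_J\le Cs$. If the oscillation of $g_i$ on $J$ is at most $\pi$, then $1-|\langle e^{ig_i}\rangle_J|^2\ge4\pi^{-2}\operatorname{Var}_Jg_i$. Otherwise, $\int_J|\sin((g_i-\alpha)/2)|\,|g_i'|\ge1/C$ for every $\alpha$, and Cauchy–Schwarz gives $1-|\langle e^{ig_i}\rangle_J|\ge1/(Cs)$. In both cases,
$$1-|\langle e^{ig_i}\rangle_J|\ge\min(\operatorname{Var}_Jg_i,1/s)/C.$$
With (12) and (13), this gives
$$\prod_i|\langle e^{ig_i}\rangle_J|\le\exp\big(-n\min(|\theta|^2,1/s)/C\big),\qquad\theta\in\mathcal D.\tag{16}$$

*Step 4: normal approximation.* Define $V$ by $V[\theta]=n^{-1}\sum_i\operatorname{Var}_Jg_i$. By (12) and (13), $\sigma_0^2I\le V\le CI$ for a constant $\sigma_0>0$. Let $\mu$ be the conditional law of $\sum_i\xi_i$, where
$$\xi_i=(nV)^{-1/2}\big(a_{ik}(\varphi_k(x_i)-\langle\varphi_k\rangle_J)\big)_{k\le s}.$$
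These vectors are conditionally independent and centered. They satisfy $|\xi_i|\le C\varepsilon$ and $\operatorname{Cov}\xi_i\le CI/n$, and their covariances add up to $I$.

For $|z|\le1/(C\varepsilon)$, put $\zeta_i=e^{z\cdot\xi_i}/\mathbb Ee^{z\cdot\xi_i}-1$. Then $\mathbb E|\zeta_i|^2\le C|z|^2/n$, and
$$\nabla^2\log\mathbb Ee^{z\cdot\xi_i}-\operatorname{Cov}\xi_i=\mathbb E\zeta_i\xi_i^{\otimes2}-(\mathbb E\zeta_i\xi_i)^{\otimes2}.$$
If $|A|=1$, then $\mathbb E|\xi_i^\top A\xi_i|^2\le C\varepsilon^2\mathbb E|A\xi_i|^2\le C\varepsilon^2/n$. By duality, the first term on the right has norm at most $C\varepsilon|z|/n$. The second has norm at most $C|z|^2/n^2\le C\varepsilon|z|/n$. Summing over $i$ verifies the first hypothesis of Lemma 1, with $\tau$ a large constant multiple of $\varepsilon$. In particular, $R^2$ is of order $n/s$.

Let $\mu^0$ be the part of $\mu$ coming from the event (14). This event depends only on $\mathcal G$ and the cells. Substitute $t=(nV)^{1/2}\theta$. The Jacobian is at most $(Cn)^{s/2}$, and $|t|>R/2$ implies $|\theta|^2\ge1/(Cs)$. Outside $\mathcal D$, condition on the cells and use (15). Inside $\mathcal D$, use (16) and $\|\mu-\mu^0\|\le e^{-n/(Cs)}$. We obtain
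$$\int_{|t|>R/2}|\widehat{\mu^0}|\le(Cn/s^2)^{s/2}e^{-n/(Cs)}.$$
Since $(n/s^2)^{s/2}\le(2a)^{-s/2}e^{an/s}$ for every $a>0$, condition (9) follows. Lemma 1 gives $\|\mu-\gamma\|\le Cs/\sqrt n$.

*Step 5: squaring the error.* The same argument applies to $N<i\le2N$. Divide the two halves of (11) by $\sqrt n$, and call their conditional laws $\mu'$ and $\mu''$. Outside an event in $\mathcal G$ of probability at most $2e^{-n/(Cs)}$, they are within $Cs/\sqrt n$ of Gaussian laws $\nu'$ and $\nu''$ with covariances at least $\sigma_0^2I$. Write
$$\mu'*\mu''=\big[\nu'*\mu''+(\mu'-\nu')*\nu''\big]+(\mu'-\nu')*(\mu''-\nu'').$$
The bracket is the convolution of $\gamma_{\sigma_0}$ with a signed measure of norm at most $3$. The last term has norm at most $Cs^2/n$.

Translate that signed measure by the $\mathcal G$-measurable part of $y_1+\dots+y_{n_0}$, and set it to zero on the exceptional event. Its conditional expectation given $U_{n_0}=u$ is the required $f(u)$. Finally, for large $K$, $\operatorname{Cov}(W)\ge\mathbb E\operatorname{Cov}(W\mid\mathcal G)\ge\sigma_0^2I$. $\square$

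**Notation for smoothed estimates.** We identify a finite signed measure $\nu$ with its transform $\int e^{z\cdot x}\nu(dx)$, $z\in i\mathbb R^s$. Products then stand for convolutions, $e^{z\cdot x}$ for the point mass at $x$, and polynomials for derivatives of the point mass at $0$.

Write $\nu=O_*(a)$ if $\|\gamma_\sigma\nu\|\le C_\sigma a$ for every $\sigma>0$, where $C_\sigma$ depends only on $M$ and $\sigma$. Splitting the Gaussian factor in two shows that $O_*(a)O_*(a')=O_*(aa')$. For tensors $T_j$ of order $j$, Cauchy–Schwarz and orthogonality of Hermite polynomials give
$$\Big\|\gamma_\sigma\sum_j\frac{T_j[z]}{j!}\Big\|^2\le\sum_j\frac{|T_j|^2}{\sigma^{2j}j!}.\tag{17}$$
In particular, $T[z]=O_*(|T|)$ for a tensor of fixed order. Taylor's formula with integral remainder then gives, for $r\le4$,
$$\mathcal R_r(x):=e^{z\cdot x}-\sum_{j<r}\frac{(z\cdot x)^j}{j!}=O_*(|x|^r).\tag{18}$$
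Averaging (18) with $r=4$ would lose logarithmic factors, because $\int w^2$ can grow like $\log s$. The next lemma avoids this loss.

**Lemma 3.** *Let $\eta=y_1$ or $\eta=y_1+y_2$. Then $|\mathbb E\eta^{\otimes3}|\le Csn^{-3/2}$ and $\mathbb E\mathcal R_4(\eta)=O_*(\varepsilon^4)$.*

*Proof.* For $\alpha\in\{1/2,7/8,1\}$, put
$$B_\alpha=\iint(w(u)w(v))^\alpha\,Y(u,v)^{\otimes2}\,du\,dv,\qquad\text{so that}\quad(B_\alpha)_{jk}=\Big(\int\varphi_j\varphi_kw^\alpha\Big)^2.$$
The functions $\varphi_k/\sqrt w$, $k\le s$, are orthonormal in $L^2(w\,du)$ and bounded by $1$. By the Riesz–Thorin theorem, the map sending a function to its coefficients in this system has norm at most $1$ from $L^{4/3}(w\,du)$ to $\ell^4$. Apply this to $\varphi_jw^{\alpha-1/2}$ and sum over $j$:
$$|B_\alpha|^2\le s\Big(\int w^{1+4\alpha/3}\Big)^3.$$
By (8), this is at most $Cs$, $Cs^{3/2}$ and $Cs^2$ for the three values of $\alpha$.

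Put $\omega=\varepsilon^2w(U_1)(w(U_0)+w(U_2))$, so that $|\eta|^2\le C\omega$. Let $(\eta',\omega')$ be an independent copy of $(\eta,\omega)$, and put
$$I_\alpha=\mathbb E(\omega\omega')^\alpha(\eta\cdot\eta')^2=|\mathbb E\omega^\alpha\eta^{\otimes2}|^2.$$
The density of $(U_0,U_1,U_2)$ is bounded and $\omega\le2\varepsilon^2w(U_0)w(U_1)w(U_2)$. Hence
$$0\le\mathbb E\omega^\alpha\eta^{\otimes2}\le C\varepsilon^{2\alpha}n^{-1}(B_\alpha+\Lambda^{\otimes2}).$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices. With $q=s^3/n$, we obtain
$$I_{1/2}\le Cs^2n^{-3},\qquad I_{7/8}\le C\varepsilon^8q^{-1/4},\qquad I_1\le C\varepsilon^8.$$
The first assertion follows from $|\mathbb E\eta^{\otimes3}|^2=\mathbb E(\eta\cdot\eta')^3\le CI_{1/2}$.

For the second, put $\ell=1+\log^+q$ and $t=\ell^{2/3}$. We consider three ranges $A$ for $\omega$, using
$$|\mathbb E[\eta^{\otimes j};\omega\in A]|^2=\mathbb E[(\eta\cdot\eta')^j;\omega\in A,\omega'\in A].$$

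*The range $\omega\le1$.* For $j\ge4$, this quantity is at most $C^jI_1$. By (17), the contribution to $\mathbb E\mathcal R_4(\eta)$ is $O_*(\varepsilon^4)$.

*The range $1<\omega\le t$.* This range is empty unless $q>1$. The quantity is at most $(Ct)^jI_{7/8}$, so the right side of (17) is at most $C\varepsilon^8e^{Ct/\sigma^2}q^{-1/4}$. This is at most $C_\sigma\varepsilon^8$, since $t=(1+\log q)^{2/3}$.

*The range $\omega>t$.* The inequality $w(u)w(v)>x$ forces $w(u)>x/(Ms)$. By (A2), the set where it holds has measure at most
$$\frac M{x^2}\int w^2\,1\{w>x/(Ms)\}\le\frac C{x^2}\big(1+\log^+(s^2/x)\big).$$
Thus $\mathbb P(\omega>x)\le C\varepsilon^4\ell x^{-2}$ for $x\ge1$, and
$$\mathbb E[1+|\eta|;\omega>t]\le C\varepsilon^4\ell t^{-3/2}=C\varepsilon^4.$$
This controls the exponential, constant and linear terms of $\mathcal R_4$. The tensors of the quadratic and cubic terms have squared norms at most $CI_1$. The contribution is again $O_*(\varepsilon^4)$. $\square$

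For a signed kernel $f$, define
$$\Pi f=\int f(u)\,du,\qquad Pf(v)=\int c(u,v)f(u)\,du,\qquad Hf(v)=\int c(u,v)\big(e^{z\cdot y(u,v)}-1\big)f(u)\,du.$$
The operator $P+H$ increases neither $\sup_u\|f(u)\|$ nor $\int\|f(u)\|\,du$. The kernel $(P+H)^j1$ is the conditional law of $y_1+\dots+y_j$ given $U_j$.

Put $Q_a=P^a-\Pi$ for $a\ge0$, and $\rho=1-M^{-4}$. By symmetry, $c(u,v)\ge m(v)$, and Jensen's inequality gives $\int m\ge M^{-4}$. Doeblin's inequality and $c\le C$ show that, for $a\ge1$, the kernel of $Q_a$ is bounded in absolute value by $C\rho^a$.

**Lemma 4.** *The limits $\Sigma$ and $\Gamma$ exist, $\Sigma\le CI$, and (3) holds. Let $n\ge s^2$, and put*
$$\mathcal A=\frac{\Sigma[z]}2,\qquad\mathcal B=\frac{\Gamma[z]}{6\sqrt n},\qquad\mathcal E_t=(1+t\mathcal B)e^{t\mathcal A}.$$
*Let $\sup_u\|f_0(u)\|\le3$ and $\mu_j=\Pi(P+H)^jf_0$. For $0\le j\le j'\le n$,*
$$\mu_{j'}=\mathcal E_{(j'-j)/n}\,\mu_j+O_*\big(s^2/n+\beta\rho^{j/2}\big),\tag{19}$$
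*where $\beta=\varepsilon^2$ if $f_0=1$, and $\beta=1$ in general.*

*Proof.* Let $f_j=(P+H)^jf_0$. Then
$$\mu_{j+1}-\mu_j=\Pi Hf_j,\qquad f_j=\mu_j+\sum_{a=0}^{j-1}Q_aHf_{j-1-a}+Q_jf_0 .$$
Substituting the second identity into the first three times gives
$$\mu_{j+1}-\mu_j=\sum_{r=0}^j\kappa_r\mu_{j-r}+\mathcal F_j+\mathcal F_j',\tag{20}$$
where
$$\kappa_0=\Pi H1,\qquad\kappa_r=\Pi HQ_{r-1}H1+\sum_{a+a'=r-2}\Pi HQ_aHQ_{a'}H1\quad(r\ge1).$$
Here $\mathcal F_j$ is the sum of the terms $\Pi HQ_aHQ_{a'}HQ_{a''}Hf_{j-3-a-a'-a''}$. The term $\mathcal F_j'$ collects the products with at most three factors $H$ that end in some $Q_af_0$. It vanishes if $f_0=1$.

*Size of the terms.* Write each $Q_0$ as the identity minus $\Pi$. Every term is then a sum of integrals of products of factors $e^{z\cdot y}-1$. The weight is bounded by $C\rho^d$, where $d$ is the sum of the indices of the operators $Q$. Each integration variable occurs in at most two of the factors. By (8) and (18), a factor of order $r$ costs $C\varepsilon^r$, times $w^{r/2}$ in each of its two variables. The integral of these powers of $w$ is bounded whenever the total order at each variable is at most $3$.

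Using order $1$ for every factor, except order $2$ in $\kappa_0$ (where $\mathbb Ey_1=0$), we obtain
$$\mathcal F_j=O_*(\varepsilon^4),\qquad\mathcal F_j'=O_*((j+1)^2\rho^j),\qquad\kappa_r=O_*((r+1)\rho^r\varepsilon^2).\tag{21}$$

Let $\kappa_r^\circ$ be the sum of the quadratic and cubic Taylor terms of $\kappa_r$. Its constant and linear terms vanish. We claim that
$$\kappa_r-\kappa_r^\circ=O_*((r+1)\rho^r\varepsilon^4).\tag{22}$$
In a product of three factors, the Taylor remainder consists of terms of orders $(2,1,1)$, up to permutation. In $\Pi HQ_aH1$ with $a\ge1$, the orders are $(3,1)$, $(2,2)$ and $(1,3)$, and the two factors have no common variable. The rule above applies in both cases. The only remaining terms are
$$\kappa_0=\mathbb Ee^{z\cdot y_1}-1,\qquad\Pi HQ_0H1=\mathbb Ee^{z\cdot(y_1+y_2)}-2\mathbb Ee^{z\cdot y_1}+1-\kappa_0^2.$$
They are covered by Lemma 3 and $\kappa_0^2=O_*(\varepsilon^4)$. This proves (22).

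*The limits $\Sigma$ and $\Gamma$.* Take $f_0=1$. Then $\mu_j$ has constant term $1$ and no linear term, and $\mathcal F_j$ vanishes to order four at $z=0$. By (20), the quadratic and cubic terms of $\mu_{j+1}-\mu_j$ add up to $\sum_{r\le j}\kappa_r^\circ$. This series converges geometrically. Taking Cesàro means shows that $\Sigma$ and $\Gamma$ exist and that
$$\sum_{r\ge0}\kappa_r^\circ=(\mathcal A+\mathcal B)/n.\tag{23}$$

Let $b(v)=\int c(u,v)(Y(u,v)-\Lambda)\,du$. Its coordinates are $b_k=\lambda_k(\varphi_k^2-1)$, so $\sum_k\|Q_ab_k\|_\infty\le C\rho^a$ by (A1). Since the operators are symmetric, (23) reads
$$\Sigma[z]=\mathbb E(z\cdot\bar Y_1)^2+2\sum_{a\ge0}\int(z\cdot b)(z\cdot Q_ab),$$
$$\begin{aligned}\Gamma[z]={}&\mathbb E(z\cdot\bar Y_1)^3+6\sum_{a\ge0}\mathbb E\big[(z\cdot\bar Y_1)^2\,(z\cdot Q_ab(U_1))\big]\\&+6\sum_{a,a'\ge0}\mathbb E\big[(z\cdot Q_ab(U_0))(z\cdot\bar Y_1)(z\cdot Q_{a'}b(U_1))\big].\end{aligned}$$
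Orthonormality and $c\le C$ give $\mathbb E\bar Y_1^{\otimes2}\le\mathbb EY_1^{\otimes2}\le CI$. Hence $\Sigma\le CI$.

The matrix $\mathbb E[\bar Y_1^{\otimes2}Q_ab_k(U_1)]$ has operator norm at most $C\|Q_ab_k\|_\infty$, and $\mathbb E|\bar Y_1|\le C\sqrt s$. So both sums in $\Gamma[z]$ come from tensors of norm at most $C\sqrt s$. Replacing $\bar Y_1$ by $Y_1$ in the first term also costs at most $C\sqrt s$. With Lemma 3, this proves (3).

*Telescoping.* By (20) and (21), $\mu_{j+1}-\mu_j=O_*(\varepsilon^2+\beta\rho^{j/2})$. Therefore $\mu_{j-r}-\mu_j=O_*(r\varepsilon^2+\beta\rho^{(j-r)/2})$. In (20), replace $\mu_{j-r}$ by $\mu_j$ and extend the sum to all $r\ge0$. By (21)–(23),
$$\mu_{j+1}=\Big(1+\frac{\mathcal A+\mathcal B}n\Big)\mu_j+O_*(\varepsilon^4+\beta\rho^{j/2}).$$

We have $\mathcal A=O_*(\sqrt s)$ and $\mathcal B=O_*(s/\sqrt n)$, and $e^{t\mathcal A}$ is a probability law. So $\mathcal E_t=O_*(1)$ for $0\le t\le1$, and
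$$\begin{aligned}\mathcal E_{t+1/n}-\mathcal E_t\Big(1+\frac{\mathcal A+\mathcal B}n\Big)&=e^{t\mathcal A}\Big[(1+t\mathcal B)\Big(e^{\mathcal A/n}-1-\frac{\mathcal A}n\Big)+\frac{\mathcal B}n(e^{\mathcal A/n}-1)-\frac{t\mathcal B^2}n\Big]\\&=O_*(\varepsilon^4).\end{aligned}$$
Sum the differences $\mathcal E_{(j'-i-1)/n}\mu_{i+1}-\mathcal E_{(j'-i)/n}\mu_i$ over $j\le i<j'$. Since $n\varepsilon^4=s^2/n$, this gives (19). $\square$

**End of the proof of Theorem 3.1.** Letting $n\to\infty$ in Lemma 2 gives $\Sigma\ge\sigma_0^2I$. The other bounds on $\Sigma$ and $\Gamma$ are in Lemma 4. The signed measure in (4) is $\mathcal E_1$, and
$$\|p_3\|_{L^2(\phi_\Sigma)}=|\tilde\Gamma|/\sqrt6\le Cs.\tag{24}$$
Thus (4) is trivial when $n<Ks^2$.

Assume $n\ge Ks^2$, and put $n_1=\lfloor n/2\rfloor$ and $t=n_1/n$. Let $\mu_j$ be the law of $y_1+\dots+y_j$. With $f$ from Lemma 2, put $\nu_j=\Pi(P+H)^{j-n_0}f$. Then
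$$\|\mu_j-\gamma_{\sigma_0}\nu_j\|\le Cs^2/n\qquad(j\ge n_0).\tag{25}$$
Since $1-t\ge1/2$, we can write $\mathcal E_{1-t}=\gamma_{\sigma_0/2}\,O_*(1)$. In particular, $\|\mathcal E_{1-t}\|\le C$, and multiplication by $\mathcal E_{1-t}$ turns an $O_*(a)$ term into a measure of norm at most $Ca$.

Let $\approx$ denote equality up to $Cs^2/n$ in variation norm. Then
$$\mu_n\approx\gamma_{\sigma_0}\nu_n\approx\gamma_{\sigma_0}\mathcal E_{1-t}\nu_{n_1}\approx\mathcal E_{1-t}\mu_{n_1}\approx\mathcal E_{1-t}\mathcal E_t\approx\mathcal E_1 .$$
The first and third steps use (25). The second uses (19) with initial kernel $f$, together with $\rho^{(n_1-n_0)/2}\le C/n$. The fourth uses (19) with initial kernel $1$. In the last step, the difference is $t(1-t)\mathcal B^2e^{\mathcal A}$.

This proves (4). The bound on $\Delta_{n,s}$ follows from (4), (24) and $\Delta_{n,s}\le1$. $\square$

### 5.3 Proof of Theorem 3.2

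The upper bound holds for all $n$ and $s$, by Proposition 2.1 and Theorem 3.1.

*The size of $\Gamma$.* If $f$ is the product of three basis functions, the corresponding entry of $\mathbb EY_1^{\otimes3}$ is
$$\iint c(u,v)f(u)f(v)\,du\,dv=\Big(\int f\Big)^2+\sum_{r\ge1}\lambda_r\Big(\int f\varphi_r\Big)^2.\tag{26}$$

In the trigonometric cases, let $\psi_j$ be the $j$th cosine of the basis. For $j<k$,
$$\psi_j\psi_k\psi_{j+k}=\frac1{\sqrt2}+\frac12(\psi_{2j}+\psi_{2k}+\psi_{2j+2k}).$$
By (2), the entry (26) is then at least $1/2-1/8$.

In the Legendre case, take $f=\varphi_j\varphi_k\varphi_{j+k}$. By (6), $|f|\le w_*^{3/2}$, which is integrable. By (7) and the Riemann–Lebesgue lemma, as $j,k\to\infty$ the function $f$ converges weakly in $L^1$ to
$$f_\infty(u)=2(\pi\sin x)^{-3/2}\cos\Big(\frac x2-\frac\pi4\Big)\ge\frac14,\qquad2u-1=\cos x.$$
Also, $|\varphi_r|\le(2r+1)^{1/4}w_*^{1/4}$. Hence $(\int f\varphi_r)^2\le C\sqrt r$, and the same holds for $f_\infty$. By (2), the terms with $r>r_0$ in (26) contribute at most $Cr_0^{-1/2}$. Therefore (26) converges, uniformly in the copula, to $\iint c(u,v)f_\infty(u)f_\infty(v)\,du\,dv\ge1/16$.

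In all three cases, for large $s$, at least $s^2/C$ entries of $\mathbb EY_1^{\otimes3}$ exceed $1/32$. By (3) and $\Sigma\le CI$, there is an absolute $s_*$ such that $|\tilde\Gamma|\ge s/C$ for $s\ge s_*$.

*The lower bound.* Take $L^p$ norms under $N(0,\Sigma)$. By (4),
$$\Delta_{n,s}=\frac{\|p_3\|_1}{2\sqrt n}+O(s^2/n).\tag{27}$$
Gaussian hypercontractivity for cubic polynomials gives $\|p_3\|_4\le3^{3/2}\|p_3\|_2$ (Janson (1997), Theorem 5.10). By Hölder's inequality and (24), $\|p_3\|_1\ge\|p_3\|_2/27\ge s/C$. So there is an absolute $a>0$ such that $\Delta_{n,s}\ge s/(C\sqrt n)$ for $s_*\le s\le a\sqrt n$.

Projection cannot increase total variation, so $\Delta_{n,s}$ is nondecreasing in $s$. For large $n$, comparison with $\lfloor a\sqrt n\rfloor$ gives the lower bound for all larger $s$. The criterion for $\Delta_{n,s}\to0$ follows.

*The asymptotic constant.* Let $z$ be a real unit vector and let $A$ be a matrix with $|A|=1$. Since $|Y(u,v)|^2\le s\,w(u)w(v)$, Cauchy–Schwarz gives
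$$|\mathbb E(z\cdot Y_1)Y_1^\top AY_1|\le C\sqrt s\iint\sqrt{w(u)w(v)}\,|z\cdot Y|\,|AY|\le C\sqrt s\,\|B_{1/2}\|_{\rm op}.$$
By Bessel's inequality, each row sum of $B_{1/2}$ is at most $\int w^2\le C\log(es)$. With (3), this shows that the linear map $z\mapsto\tilde\Gamma(z,\cdot,\cdot)$ has operator norm at most $C\sqrt s\log(es)=o(|\tilde\Gamma|)$ as $s\to\infty$.

The contractions of $\tilde\Gamma$ with itself over one or two indices have norm at most this operator norm times $|\tilde\Gamma|$. They are therefore $o(|\tilde\Gamma|^2)$. Theorem 1 of Nualart and Peccati (2005) states that a normalized sequence in a fixed Wiener chaos is asymptotically normal when all its nontrivial contractions tend to zero. Hence $p_3/\|p_3\|_2\to N(0,1)$. By uniform integrability, $\|p_3\|_1\sim\sqrt{2/\pi}\,\|p_3\|_2$. Now (24) and (27) give (5). $\square$

### 5.4 Proof of Proposition 3.3

The function $p_3\phi_\Sigma$ is odd, so its integral over a symmetric set is zero, and the first claim follows from (4). For the second, apply the first to $\{x:x^\top\Sigma^{-1}x\in A\}$, where $A$ is any Borel subset of $\mathbb R$. $\square$

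## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics* 130.

Chen, X., Wu, W. B. and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* 37.

Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Katsevich, A. (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

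Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Longla, M. (2023). New copula families and mixing properties. arXiv:2308.11074.

Longla, M. and Hamadou, M.-A. (2023). Estimation problems for some perturbations of the independence copula. arXiv:2308.14282.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Portnoy, S. (1986). On the central limit theorem in $R^p$ when $p\to\infty$. *Probab. Theory Related Fields* 73.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

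Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
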